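\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{definition}{Definition}

\newcommand{\Dim}{\mathrm{Dim}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CF}{\mathcal{F}}

\title{A Divergence Formula for Nonstationary Measures,\\
with an Exact Criterion in the Product Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lutz's divergence formula evaluates the constructive dimensions
$\dim^\beta(R)$ and $\Dim^\beta(R)$ of an $\alpha$-random sequence $R$ over a
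finite alphabet when $\alpha$ and $\beta$ are computable, positive, and i.i.d.
Here $\alpha$ is any computable probability measure on the sequence space, and
$\beta$ is a computable, positive one whose conditional probabilities may tend
to $0$. If $\beta$ satisfies a series condition that we call \emph{tameness},
then for every $\alpha$-random $R$ the two dimensions are the lower and upper
limits of
\[
 \frac{\CH_\alpha(w)}{\CH_\alpha(w)+\D_{\alpha,\beta}(w)}
\]
along the prefixes $w$ of $R$. The terms of this ratio are the conditional
entropies and Kullback-Leibler divergences accumulated along $w$. When $\beta$
is a nonatomic product measure, tameness is also necessary: without it, each of
the two identities fails for some computable, positive product measure $\alpha$
and some $\alpha$-random $R$. Finally, among computable measures whose
conditional probabilities are bounded away from $0$, a sequence $S$ satisfies
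the formula for a given $\alpha$ and every $\beta$ exactly when
$\dim^\alpha(S)=1$.
\end{abstract}

\section{Introduction}\label{se:1}

Let $\Sigma$ be a finite alphabet. A positive probability measure $\beta$ on
$\Sigma^\infty$ charges the \emph{cost} $\log(1/\beta(a|v))$ for the letter $a$
when it follows the string $v$. The total cost of a string $w$ is its
self-information $\I_\beta(w)=\log(1/\beta(w))$. The constructive dimension
$\dim^\beta(S)$ and the constructive strong dimension $\Dim^\beta(S)$ compare
the algorithmic information in the prefixes of a sequence $S$ with this cost.
They were defined by Lutz and Mayordomo \cite{LM08}, following Billingsley
\cite{Bill}. Lutz \cite{Lutz09,Lutz11} proved the \emph{divergence formula}
\begin{equation}\label{eq:lutz}
 \dim^\beta(R)=\Dim^\beta(R)=\frac{\CH(\alpha)}{\CH(\alpha)+\D(\alpha\|\beta)}
\end{equation}
for $\alpha$-random $R$, in the case where $\alpha$ and $\beta$ are generated by
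computable, positive probability measures on $\Sigma$. Here $\CH$ is Shannon
entropy and $\D$ is Kullback-Leibler divergence.

The hypotheses of \eqref{eq:lutz} make the letters independent and identically
distributed, and they make the costs bounded. In this paper we drop the first
restriction and study how far the second can be relaxed. For measures $\alpha$
(the \emph{source}) and $\beta$ on $\Sigma^\infty$, put
\begin{equation}\label{eq:HD}
 \CH_\alpha(w)=\sum_{v\sqsubset w}\CH\bigl(\alpha(\cdot|v)\bigr),\qquad
 \D_{\alpha,\beta}(w)=\sum_{v\sqsubset w}
      \D\bigl(\alpha(\cdot|v)\,\|\,\beta(\cdot|v)\bigr),
\end{equation}
where $v$ ranges over the proper prefixes of $w$. The general divergence formula
consists of the identities
\begin{equation}\label{eq:lower}
 \dim^\beta(R)=\liminf_{w\to R}
   \frac{\CH_\alpha(w)}{\CH_\alpha(w)+\D_{\alpha,\beta}(w)}
\end{equation}
and
\begin{equation}\label{eq:upper}
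 \Dim^\beta(R)=\limsup_{w\to R}
   \frac{\CH_\alpha(w)}{\CH_\alpha(w)+\D_{\alpha,\beta}(w)}.
\end{equation}
In the i.i.d.\ case the ratio is constant, and these identities are
\eqref{eq:lutz}.

The obstacle to \eqref{eq:lower} and \eqref{eq:upper} is that a few coin tosses
at very expensive positions can move the actual cost far from the expected cost.
We therefore count how many tosses this takes. Let $M(v)$ be the largest cost of
a letter after $v$. Let $N(t,\epsilon)$ be the least number of prefixes $v$ of a
single sequence, each with $\I_\beta(v)<t$, whose values $M(v)$ total more than
$\epsilon t$. We call $\beta$ \emph{tame} if
\begin{equation}\label{eq:tame}
 \sum_{k=0}^\infty 2^{-N(2^k,\epsilon)}<\infty
 \qquad\text{for every }\epsilon\in(0,1).
\end{equation}

The first main theorem (Theorem~\ref{th:main}) establishes \eqref{eq:lower} and
\eqref{eq:upper} for every computable, positive, tame $\beta$, every computable
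$\alpha$, and every $\alpha$-random $R$. Neither measure has to be stationary or
to have independent letters, and $\alpha$ need not be positive. Tameness can be
replaced in this theorem by the condition that, as $w\to R$,
\begin{equation}\label{eq:loglog}
 \I_\beta(w)\to\infty\quad\text{and}\quad
 M(w)=o\!\left(\frac{\I_\beta(w)}{\log\log\I_\beta(w)}\right).
\end{equation}

The second main theorem (Theorem~\ref{th:converse}) is a converse. For a
computable, positive, nonatomic product measure $\beta$, each of
\eqref{eq:lower} and \eqref{eq:upper} holds for all computable sources and all
of their random sequences \emph{if and only if} $\beta$ is tame. When $\beta$ is
not tame, the failure occurs already for a positive product source. For example,
if the $n$th bit under $\beta$ is $1$ with probability
$(\log\log\log n)^c/n$ for large $n$, where $c>0$ is rational, then the formula
holds for all computable sources exactly when $c>1$. It also follows that the
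$o$ in \eqref{eq:loglog} cannot be weakened to $O$. For measures $\beta$ with
memory, tameness is sufficient but not always necessary.

The third main theorem (Theorem~\ref{th:sequences}) concerns the hypothesis that
$R$ is random. Call a measure \emph{strongly positive} if its costs are bounded.
For computable, strongly positive $\alpha$, we show that a sequence $S$
satisfies the formula for every computable, strongly positive $\beta$ if and
only if $\dim^\alpha(S)=1$. All three theorems are about constructive
dimensions. We do not treat the finite-state part of \cite{Lutz11}.

For uniform $\beta$, several cases of the first theorem and related results are
known. Athreya, Hitchcock, Lutz, and Mayordomo \cite{AHLM07} proved
\eqref{eq:lower} and \eqref{eq:upper} for independent bits with computable
biases in $[\delta,1/2]$, where $\delta>0$. For computable, stationary, ergodic
sources, work of V'yugin \cite{Vyu98}, Hochman \cite{Hoch09}, and Hoyrup
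\cite{Hoy12} identifies both dimensions with the normalized entropy rate. The
almost sure comparison of $\I_\alpha$ with $\CH_\alpha$ is the method of local
entropy averages of Llorente and Nicolau \cite{LN04} and Hochman and Shmerkin
\cite{HS12}. For bounded costs, our first theorem is a direct effective
adaptation of that method. In another direction, Case and Lutz \cite{CL18} gave
a version of \eqref{eq:lutz} for mutual dimension.

The main contribution here is the criterion for unbounded costs together with
its converse. The closest results that we know give sufficient conditions only.
Albeverio, Ivanenko, Lebid, and Torbin \cite[Proposition~1]{AILT} obtain an
entropy formula for independent digits of Cantor series, assuming that the
ratios of the digit costs to the accumulated costs are square summable. The
analogous hypothesis in our setting forces $\sum_k1/N(2^k,\epsilon)<\infty$,
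which is much stronger than \eqref{eq:tame}. D\k{e}bowski and Steifer \cite{DS}
control costs of size $o(\sqrt{n/\log n})$ at the $n$th letter of a random
sequence by an effective Azuma inequality.

Our proof of sufficiency uses exponential supermartingales in the manner of
Freedman \cite{Free75}. It treats the largest terms separately, as
Montgomery-Smith \cite{MS90} does for Rademacher sums. The dyadic series and the
$\log\log$ threshold have their model in Prokhorov's work on the strong law of
large numbers \cite{Pro59}. A failure of the strong law would not by itself give
the converse, since fluctuations need not change the lower or upper limit of a
ratio. The sources in section~\ref{se:4} are timed so that they do.

\section{Preliminaries}\label{se:2}

\subsection{Strings, measures, and costs}

The alphabet $\Sigma$ is finite and has at least two letters, and $\log$ is the
base-$2$ logarithm. The empty string is $\lambda$. We write $v\sqsubseteq w$ for
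``$v$ is a prefix of $w$'' and $v\sqsubset w$ for a proper prefix. Limits as
$w\to S$ run over the prefixes of $S\in\Sigma^\infty$.

A \emph{measure} is a probability measure on $\Sigma^\infty$, given by its values
$\alpha(w)$ on cylinders. We set $\alpha(a|v)=\alpha(va)/\alpha(v)$ when
$\alpha(v)>0$. A measure $\beta$ is \emph{positive} if $\beta(w)>0$ for all $w$.
It is a \emph{product measure} if $\beta(\cdot|v)$ depends only on $|v|$, and we
then denote this distribution by $\beta_{|v|}$. It is \emph{nonatomic} if
$\I_\beta(w)\to\infty$ along every sequence. For positive $\beta$ we have
\[
 M(v)=\max_{a\in\Sigma}\log\frac1{\beta(a|v)}\ \ge\ \log|\Sigma|\ \ge\ 1.
\]

For distributions $p$ and $q$ on $\Sigma$, we use the standard quantities
$\CH(p)=\sum_ap(a)\log(1/p(a))$ and $\D(p\|q)=\sum_ap(a)\log(p(a)/q(a))\ge0$.
When $\beta$ is positive and $\alpha(w)>0$, the sums \eqref{eq:HD} are defined,
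and
\[
 \C(w)=\CH_\alpha(w)+\D_{\alpha,\beta}(w)
 =\sum_{v\sqsubset w}\sum_{a\in\Sigma}\alpha(a|v)\log\frac1{\beta(a|v)}
\]
is the \emph{accumulated expected cost} of $w$.

\subsection{Randomness and constructive dimensions}

A real-valued function is \emph{constructive} if it is lower semicomputable. A
\emph{semimeasure} is a function $Q:\Sigma^*\to[0,\infty)$ with
$\sum_aQ(wa)\le Q(w)$ for all $w$. We do not require $Q(\lambda)\le1$.
Randomness means Martin-L\"of randomness, so the $\alpha$-random sequences have
$\alpha$-probability $1$.

\begin{theorem}[Levin \cite{Lev73}; see \cite{LV}]\label{th:levin}
Let $\alpha$ be a computable measure. A sequence $R$ is $\alpha$-random if and
only if, for every constructive semimeasure $Q$, there is a constant $c$ such
that $Q(w)\le c\,\alpha(w)$ for all $w\sqsubseteq R$.
\end{theorem}

In particular, the prefixes of an $\alpha$-random sequence have positive
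probability. Moreover, if $\alpha'$ is computable and $\alpha'\ge c\alpha$ for
some $c>0$, then every $\alpha$-random sequence is $\alpha'$-random.

For $s\ge0$, an \emph{$s$-$\beta$-gale} is a function $d:\Sigma^*\to[0,\infty)$
such that
\[
 d(w)\beta(w)^s=\sum_{a\in\Sigma}d(wa)\beta(wa)^s
\]
for all $w$. As in \cite{LM08,Lutz11}, $\dim^\beta(S)$ is the infimum of those
$s$ for which some constructive $s$-$\beta$-gale has
$\limsup_{w\to S}d(w)=\infty$. The definition of $\Dim^\beta(S)$ is the same with
$\liminf$ in place of $\limsup$.

The next two facts about the prefix Kolmogorov complexity $\K$ are needed only in
section~\ref{se:5}. The first is from \cite{LM08}. The second is the coding
theorem \cite{LV} applied to the summable function $Q(w)/(|w|+1)^2$.

\begin{theorem}\label{th:K}
\begin{enumerate}
\item If $\beta$ is computable and strongly positive, then for every $S$,
\[
 \dim^\beta(S)=\liminf_{w\to S}\frac{\K(w)}{\I_\beta(w)},\qquad
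 \Dim^\beta(S)=\limsup_{w\to S}\frac{\K(w)}{\I_\beta(w)}.
\]
\item If $Q$ is a constructive semimeasure, then
$Q(w)\le2^{-\K(w)+O(\log(|w|+2))}$.
\end{enumerate}
\end{theorem}

\subsection{Tame measures}

\begin{definition}
Let $\beta$ be positive, $S\in\Sigma^\infty$, $t>0$, and $\epsilon\in(0,1)$. Then
$N_S(t,\epsilon)$ is the least size of a finite set $F$ of prefixes of $S$ such
that
\[
 \I_\beta(v)<t\ \text{ for all }v\in F
 \qquad\text{and}\qquad
 \sum_{v\in F}M(v)>\epsilon t .
\]
We put $N(t,\epsilon)=\min_SN_S(t,\epsilon)$. The measure $\beta$ is \emph{tame}
if \eqref{eq:tame} holds.
\end{definition}

Since $N$ is nondecreasing in $\epsilon$, it is enough to check \eqref{eq:tame}
for small rational $\epsilon$. Strongly positive measures are tame, because
$N(t,\epsilon)>\epsilon t/\sup_vM(v)$.

\begin{lemma}\label{le:N}
Let $\beta$ be positive and $\epsilon\in(0,1)$.
\begin{enumerate}
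\item $1\le N_S(t,\epsilon)\le\epsilon t+1$ for all $S$ and $t$.
\item If $\beta$ is tame, then $\sum_k2^{-\delta N(2^k,\epsilon)}<\infty$ for
every $\delta>0$.
\item If $\beta$ is tame, then $\beta$ is nonatomic.
\end{enumerate}
\end{lemma}

\begin{proof}
1. If some prefix of $S$ has cost at least $t$, then the proper prefixes of the
shortest such string form an admissible set $F$. Otherwise any sufficiently large
set of prefixes is admissible. Deleting one element from a smallest $F$ leaves a
total of at most $\epsilon t$, and each remaining element contributes at least
$1$.

2. Let $j\ge1/\delta$ be an integer. The $\lceil|F|/j\rceil$ elements of $F$ with
the largest values of $M$ carry at least $1/j$ of the total. Hence
$N(t,\epsilon/j)\le\lceil N(t,\epsilon)/j\rceil\le\delta N(t,\epsilon)+1$. Now
apply \eqref{eq:tame} to $\epsilon/j$.

3. Suppose that $\I_\beta$ is bounded along $S$. Then the conditional
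probabilities of the letters of $S$ tend to $1$, so $M(v)\to\infty$ as $v\to S$.
Hence $N(t,\epsilon)=1$ for all large $t$.
\end{proof}

\section{Divergence formula for tame measures}\label{se:3}

In this section $\alpha$ and $\beta$ are computable measures and $\beta$ is
positive. We begin with an effective form of Billingsley's lemma. It is well
known for uniform $\beta$ (see \cite{Rei24}). We give a proof by gales because
Theorem~\ref{th:K} assumes bounded costs.

\begin{lemma}\label{le:bill}
If $R$ is $\alpha$-random and $\I_\beta(w)\to\infty$ as $w\to R$, then
\[
 \dim^\beta(R)=\liminf_{w\to R}\frac{\I_\alpha(w)}{\I_\beta(w)},\qquad
 \Dim^\beta(R)=\limsup_{w\to R}\frac{\I_\alpha(w)}{\I_\beta(w)}.
\]
\end{lemma}

\begin{proof}
For rational $s\ge0$, the function $d(w)=\alpha(w)/\beta(w)^s$ is a computable
$s$-$\beta$-gale with $\log d=s\I_\beta-\I_\alpha$. This gives the two upper
bounds.

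Conversely, let $d$ be a constructive $s$-$\beta$-gale and let $s'>s$ be
rational. Since $\beta(wa)\le\beta(w)$, the function $d(w)\beta(w)^{s'}$ is a
constructive semimeasure. By Theorem~\ref{th:levin} it is at most $c\,\alpha(w)$
along $R$. Hence every prefix $w$ of $R$ with $d(w)\ge c$ satisfies
$\I_\alpha(w)\le s'\I_\beta(w)$. This gives the two lower bounds.
\end{proof}

The next estimate bounds the fluctuation of a single letter in terms of its
expected cost, which may be very small.

\begin{lemma}\label{le:mgf}
There is an absolute integer constant $A\ge2$ with the following property. Let
$p$ and $q$ be distributions on $\Sigma$ with $q$ positive. Put $X=\log(1/p)$,
$Y=\log(1/q)$, and $M=\max Y$, and take expectations under $p$. Then for
$\xi\in\{X,Y\}$ and $|u|\le1/(4M)$,
\[
 \E\,e^{u(\xi-\E\xi)}\le\exp\bigl(Au^2M\,\E Y\bigr).
\]
\end{lemma}

\begin{proof}
The inequality $e^x\le1+x+x^2e^{|x|}$ gives
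\[
 \E\,e^{u\xi}\le\exp\bigl(u\E\xi+u^2\E[\xi^2e^{|u|\xi}]\bigr),
\]
so it suffices to show that $\E[\xi^2e^{|u|\xi}]\le AM\,\E Y$. The letters with
$\xi\le4M$ contribute at most $4eM\,\E\xi$, and $\E X\le\E Y$.

A letter with $\xi>4M$ can occur only when $\xi=X$. Since $|u|\le1/4$, it
contributes at most
\[
 2^{-X}X^2e^{X/4}\le A_02^{-X/2}\le A_02^{-2M},
\]
where $A_0=\sup_{x\ge0}x^2(e^{1/4}/\sqrt2)^x<\infty$. There are at most $2^M$
letters, so these contributions total at most $A_02^{-M}$. Finally, every letter
has $q(a)\le1-2^{-M}$, whence $\E Y\ge2^{-M}$. Any integer $A\ge4e+A_0$ works.
\end{proof}

The following lemma does most of the work for this section and for
section~\ref{se:5}.

\begin{lemma}[accumulated divergence lemma]\label{le:acc}
Let $\epsilon\in(0,1)$ be rational, and let $\delta=\epsilon/(8A)$. There are
uniformly constructive semimeasures $Q_{k,m}$, for $k\ge0$ and $m\ge1$, with
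$Q_{k,m}(\lambda)=5$ and with the following property. Suppose that
$w\sqsubseteq S$, $\alpha(w)>0$, $t=2^k$, and
\[
 \max\{\I_\beta(w),\C(w)\}<t,\qquad m<N_S(t,\epsilon),\qquad
 Q_{k,m}(w)\le2^{\delta m}\alpha(w).
\]
Then
\[
 |\I_\alpha(w)-\CH_\alpha(w)|\le3\epsilon t
 \qquad\text{and}\qquad
 |\I_\beta(w)-\C(w)|\le3\epsilon t .
\]
\end{lemma}

\begin{proof}
Put $\theta=\epsilon t/m$ and $u=\epsilon/(4A\theta)=m/(4At)$. By approximating
$M(v)$, label each string $v$ \emph{heavy} or \emph{light}, computably in $k$,
$m$, and $v$, so that $M(v)>\theta$ if $v$ is heavy and $M(v)<2\theta$ if $v$ is
light. Write
\[
 X_v(a)=\log\frac1{\alpha(a|v)},\qquad Y_v(a)=\log\frac1{\beta(a|v)},
\]
and let $\bar X_v$ and $\bar Y_v$ be their means under $\alpha(\cdot|v)$. The
sums and products below range over the pairs $(v,a)$ with $va\sqsubseteq w$. For
$\alpha(w)>0$ and $\xi\in\{X,Y\}$, define
\begin{align*}
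 \Delta^\xi(w)&=\sum_{v\text{ light}}\bigl(\xi_v(a)-\bar\xi_v\bigr),\\
 Q^{\xi,\pm}(w)&=\alpha(w)\exp\Bigl(\pm u\Delta^\xi(w)
      -2Au^2\theta\sum_{v\text{ light}}\bar Y_v\Bigr),\\
 Q^*(w)&=\alpha(w)\prod_{v\text{ heavy}}2^{X_v(a)-M(v)}.
\end{align*}
Set the five functions $Q^{\xi,\pm}$ and $Q^*$ equal to $0$ where $\alpha(w)=0$.
They are constructive, because the condition $\alpha(w)>0$ is computably
enumerable and their values can be computed once it has been verified.

For light $v$ we have $u\le1/(8\theta)<1/(4M(v))$, so each $Q^{\xi,\pm}$ is a
semimeasure by Lemma~\ref{le:mgf}. The mean of $2^{X_v}$ is at most
$|\Sigma|\le2^{M(v)}$, so $Q^*$ is also a semimeasure. Let $Q_{k,m}$ be the sum
of the five.

Now assume the hypotheses on $w$. Since $\sum\bar Y_v=\C(w)<t$, the bounds
$Q^{\xi,\pm}(w)\le e^{\delta m}\alpha(w)$ give
\[
 |\Delta^\xi(w)|\le\frac{\delta m}{u}+2Au\theta t
 =\frac{\epsilon t}2+\frac{\epsilon t}2=\epsilon t .
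\]
Any $m$ heavy proper prefixes of $w$ would have total more than
$m\theta=\epsilon t$, contradicting $m<N_S(t,\epsilon)$. So there are fewer than
$m$ of them, and using $m<N_S(t,\epsilon)$ again we get
\[
 \sum_{v\text{ heavy}}M(v)\le\epsilon t .
\]
The sums of $Y_v(a)$, of $\bar Y_v$, and of $\bar X_v$ over the heavy prefixes
therefore lie in $[0,\epsilon t]$. By Lemma~\ref{le:N} we have $m\le\epsilon t$,
so the bound on $Q^*(w)$ gives
\[
 0\le\sum_{v\text{ heavy}}X_v(a)\le\epsilon t+\delta m\le2\epsilon t .
\]
Adding the light and heavy parts proves both inequalities.
\end{proof}

\begin{theorem}[divergence formula for tame measures]\label{th:main}
Let $\alpha$ and $\beta$ be computable measures with $\beta$ positive, and let
$R$ be $\alpha$-random. If $\beta$ is tame, or if \eqref{eq:loglog} holds as
$w\to R$, then \eqref{eq:lower} and \eqref{eq:upper} hold.
\end{theorem}

\begin{proof}
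In both cases $\I_\beta(w)\to\infty$ as $w\to R$. Fix a rational
$\epsilon\in(0,1)$, and take $\delta$ and $Q_{k,m}$ from Lemma~\ref{le:acc}. We
claim that there are integers $m_k\to\infty$ and a computably enumerable set $W$
of pairs $(k,m)$ such that
\[
 \sum_{(k,m)\in W}2^{-\delta m/2}<\infty
\]
and, for all large $k$, both $(k,m_k)\in W$ and $m_k<N_R(2^k,\epsilon)$.

If $\beta$ is tame, take $m_k=N(2^k,\epsilon)-1$ and
$W=\{(k,m)\mid m\ge\max(1,m_k)\}$. This set is computably enumerable, since
$N(2^k,\epsilon)\le m+1$ is witnessed by finitely many strict inequalities
between computable reals. The series converges by Lemma~\ref{le:N}.

If \eqref{eq:loglog} holds, fix an integer $j\ge4/\delta$ and take
\begin{equation}\label{eq:W}
 m_k=j\lceil\log(k+2)\rceil,\qquad W=\{(k,m)\mid m\ge m_k\}.
\end{equation}
The series is then $O(\sum_k(k+2)^{-2})$. The largest $M(v)$ with
$v\sqsubseteq R$ and $\I_\beta(v)<2^k$ is $o(2^k/\log k)$, so
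$N_R(2^k,\epsilon)/\log k\to\infty$. This proves the claim.

The function
\begin{equation}\label{eq:Q}
 Q=\sum_{(k,m)\in W}2^{-\delta m/2}Q_{k,m}
\end{equation}
is a constructive semimeasure, so $Q\le c\alpha$ along $R$ for some $c$. For all
large $k$ and all $w\sqsubseteq R$, it follows that
\[
 Q_{k,m_k}(w)\le c\,2^{\delta m_k/2}\alpha(w)\le2^{\delta m_k}\alpha(w).
\]
Given a long prefix $w$ of $R$, let $T(w)=\max\{\I_\beta(w),\C(w)\}$ and choose
$k$ with $2^{k-1}\le T(w)<2^k$. Lemma~\ref{le:acc} bounds both
$|\I_\alpha(w)-\CH_\alpha(w)|$ and $|\I_\beta(w)-\C(w)|$ by $6\epsilon T(w)$.
Since $\epsilon$ is arbitrary,
\[
 \I_\beta(w)=(1+o(1))\,\C(w)\qquad\text{and}\qquad
 \I_\alpha(w)=\CH_\alpha(w)+o(\C(w))
\]
as $w\to R$. As $\CH_\alpha\le\C$, we obtain
$\I_\alpha(w)/\I_\beta(w)-\CH_\alpha(w)/\C(w)\to0$. Lemma~\ref{le:bill} completes
the proof.
\end{proof}

\section{Necessity of tameness for product measures}\label{se:4}

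This section proves the converse of Theorem~\ref{th:main} for product measures.
Until the examples at its end, $\beta$ is a fixed computable, positive, nonatomic
product measure, and $M_n$ is the largest cost at position $n$.

\subsection{Blocks and test sources}

Choose computably two distinct letters $a_n$ and $z_n$ and an integer $e_n$ such
that
\begin{itemize}
\item the cost $b_n$ of $a_n$ at position $n$ is within $2^{-n}$ of the least
cost there;
\item the cost of $z_n$ at position $n$ exceeds $M_n-2$;
\item $M_n\le e_n\le M_n+2$.
\end{itemize}
Then $b_n=O(1)$, the cost of $z_n$ is $b_n+e_n+O(1)$, and
$\CH(\beta_n)\ge b_n-2^{-n}$. Let $B_n=\sum_{i<n}b_i$. Every string $v$ has
$\I_\beta(v)\ge B_{|v|}-2$, and $B_n\to\infty$ because $\beta$ is nonatomic.

Using rational approximations, choose computably, for all large $k$, integers
$n_k$ and intervals of positions $J_k$ and $P_k$ such that
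\[
 B_{n_k}=2^k+O(1),\qquad J_k=[n_k,n_{k+1}),\qquad
 \min P_k=n_{k+1},\qquad \sum_{n\in P_k}\CH(\beta_n)=2^k+O(1).
\]
This is possible because $b_n$ and $\CH(\beta_n)$ are bounded and have divergent
sums. Since $\sum_{n\in P_k}b_n\le2^k+O(1)$, we have $P_k\subseteq J_{k+1}$ for
large $k$. From now on, all block indices are large enough for these statements
to hold.

Given $\epsilon>0$, let $N_k$ be the least size of a set $F\subseteq J_k$ with
$\sum_{n\in F}e_n>\epsilon2^k$, and let $N_k=\infty$ if there is no such set. We
first show that a failure of tameness can be seen within the separate blocks.

\begin{lemma}\label{le:blocks}
If $\beta$ is not tame, then $\sum_k2^{-N_k}=\infty$ for some rational
$\epsilon>0$.
\end{lemma}

\begin{proof}
Let $0<\epsilon<1/5$, and suppose that $\sum_k2^{-N_k}<\infty$. It suffices to
show that $\sum_k2^{-N(2^k,5\epsilon)}<\infty$.

Choose $j_0$ such that $N_j\ge2$ for $j\ge j_0$. For such $j$, any $m_j$
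positions in $J_j$ can be divided into at most $1+2m_j/N_j$ groups, each with
fewer than $N_j$ elements. Their values $e_n$ thus total at most
$(1+2m_j/N_j)\epsilon2^j$.

Let $k$ be large, and take $m=N(2^k,5\epsilon)$ prefixes as in the definition of
$N$. Their lengths $n$ are distinct and satisfy $B_n<2^k+2$, so $n<n_{k+1}$.
Summing over the blocks gives
\[
 5\epsilon2^k<O(1)+2\epsilon2^k+2\epsilon m\max_{j_0\le j\le k}\frac{2^j}{N_j}.
\]
For large $k$ this implies
\[
 m\ge\min_{j_0\le j\le k}2^{k-j}N_j\ge\min_{j_0\le j\le k}(N_j+k-j).
\]
Hence $2^{-N(2^k,5\epsilon)}\le\sum_{j=j_0}^k2^{-N_j}2^{-(k-j)}$, and the
right-hand side is summable over $k$.
\end{proof}

Our counterexamples are built from one family of sources. Let $\CF\subseteq\CP$
be computable sets of block indices, with no two elements of $\CP$ consecutive.
For $k\in\CF$, let $F_k\subseteq J_k$ be a computably given set with $|F_k|\le k$.

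\begin{definition}
The \emph{test source} $\alpha[\CP,\CF]$ is the computable product measure that
\begin{enumerate}
\item uses $\beta_n$ at the \emph{free} positions, $n\in P_k$ with $k\in\CP$;
\item chooses $a_n$ or $z_n$ with probability $1/2$ each at the \emph{coin}
positions, $n\in F_k$ with $k\in\CF$;
\item emits $a_n$ at all other positions.
\end{enumerate}
\end{definition}

No position is both free and a coin position, since $P_k\subseteq J_{k+1}$. For a
string $w$ of positive probability, define
\begin{align*}
 U(w)&=\text{the total cost of the letters of $w$ at free positions},\\
 G(w)&=\text{the sum of $b_n$ over the positions $n<|w|$ that are not free},\\
 Z(w)&=\text{the sum of $e_n$ over the coin positions at which $w$ has $z_n$}.
\end{align*}
Let $\bar U(w)$ and $\bar Z(w)$ be the means of $U$ and $Z$ over strings of length
$|w|$, and put
\[
 r=\frac{U}{G+Z},\qquad \bar r=\frac{\bar U}{G+\bar Z}.
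\]
The functions $U$, $G$, $Z$, $\bar U$, and $\bar Z$ are nondecreasing along a
sequence. Each interval $P_k$ with $k\in\CP$ adds $2^k+O(1)$ to $\bar U$, adds
nothing to $G$, and adds at most $2^k+O(1)$ to $B_{|w|}-G$.

\begin{lemma}\label{le:ratio}
Let $\alpha$ be a test source, let $R$ be $\alpha$-random, and let
$\phi(x)=x/(1+x)$, with $\phi(\infty)=1$. The left and right sides of
\eqref{eq:lower} are $\phi(\liminf r)$ and $\phi(\liminf\bar r)$, respectively.
Those of \eqref{eq:upper} are $\phi(\limsup r)$ and $\phi(\limsup\bar r)$. All
limits are taken along $R$.
\end{lemma}

\begin{proof}
Let $w\sqsubseteq R$ with $|w|\in J_k$. There are $O(k^2)$ coin positions below
$|w|$. Adding the contributions of the three kinds of position gives
\begin{align*}
 \I_\alpha&=U+O(k^2), & \I_\beta&=U+G+Z+O(k^2),\\
 \CH_\alpha&=\bar U+O(k^2), & \C&=\bar U+G+\bar Z+O(k^2).
\end{align*}
The free positions below $|w|$ lie in intervals $P_j$ with nonconsecutive indices
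$j\le k-1$. Hence $G\ge2^k-\frac43\,2^{k-1}-O(k)=2^k/3-O(k)$, and all four error
terms are $o(G)$. It follows that $\I_\alpha/\I_\beta=\phi(r)+o(1)$ and
$\CH_\alpha/\C=\phi(\bar r)+o(1)$. Now apply Lemma~\ref{le:bill}.
\end{proof}

\subsection{Failure of the two identities}

There are two cases, according to whether $e_n/2^k$, for $n\in J_k$, is bounded.
In the unbounded case we find two sources that share a random sequence but give
different right-hand sides.

\begin{lemma}\label{le:huge}
If $\sup_k\max_{n\in J_k}e_n/2^k=\infty$, then each of \eqref{eq:lower} and
\eqref{eq:upper} fails for some computable product measure $\alpha$ and some
$\alpha$-random $R$.
\end{lemma}

\begin{proof}
Choose computably block indices $k_1<k_2<\cdots$, all of one parity, and positions
$i_j\in J_{k_j}$ with $e_{i_j}\ge4^j2^{k_j}$. Let $\CP$ be one of the two sets
specified below, both of which consist of indices of that parity. Let
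$\alpha=\alpha[\CP,\emptyset]$. None of the positions $i_j$ is free.

Obtain $\alpha'$ from $\alpha$ by emitting, at each position $i_j$, the letter
$z_{i_j}$ with probability $2^{-j}$ and the letter $a_{i_j}$ otherwise. Then
$\alpha'\ge\prod_{j\ge1}(1-2^{-j})\,\alpha$, so any $\alpha$-random $R$ is also
$\alpha'$-random. Along $R$ we have $\CH_{\alpha'}=\CH_\alpha+O(1)$, and
\begin{equation}\label{eq:inflate}
 \D_{\alpha',\beta}(w)\ge2^j2^{k_j}-O(1)\qquad\text{whenever }|w|>i_j .
\end{equation}
The left-hand sides of \eqref{eq:lower} and \eqref{eq:upper} do not depend on the
source. It is therefore enough to make the right-hand sides differ for $\alpha$
and $\alpha'$.

For \eqref{eq:lower}, let $\CP$ consist of all block indices of the given parity.
If $|w|\in J_k$ and $k$ is large, then $\bar U\ge2^{k-3}-O(1)$ and
$G\le2^{k+1}+O(1)$. So the right-hand side for $\alpha$ is positive. At length
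$i_j+1$ we have $\CH_{\alpha'}=O(2^{k_j})$. By \eqref{eq:inflate}, the right-hand
side for $\alpha'$ is $0$.

For \eqref{eq:upper}, let $\CP=\{k_1,k_2,\ldots\}$. At the end of $P_{k_j}$ we
have $\bar r\ge1/2-o(1)$, so the right-hand side for $\alpha$ is positive. For
all lengths in $(i_j,i_{j+1}]$ we have $\CH_{\alpha'}=O(2^{k_j})$. By
\eqref{eq:inflate}, the right-hand side for $\alpha'$ is $0$.
\end{proof}

In the bounded case, a run of expensive letters will lower $\liminf r$. A run of
cheap letters followed by a free interval will raise $\limsup r$.

\begin{lemma}\label{le:moderate}
If $\beta$ is not tame and $\sup_k\max_{n\in J_k}e_n/2^k<\infty$, then each of
\eqref{eq:lower} and \eqref{eq:upper} fails for some test source $\alpha$ and some
$\alpha$-random $R$.
\end{lemma}

\begin{proof}
Take $\epsilon$ from Lemma~\ref{le:blocks}. The indices with $N_k>k$ contribute a
finite amount to $\sum_k2^{-N_k}$, so we discard them. For each remaining $k$,
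compute a set $F_k\subseteq J_k$ of size $N_k$ whose total
$E_k=\sum_{n\in F_k}e_n$ exceeds $\epsilon2^k$. By the minimality of $N_k$ and the
hypothesis, the ratios $E_k/2^k$ lie in a compact subinterval of $(0,\infty)$.
Finitely many intervals $[2\gamma,3\gamma]$ with $\gamma$ rational cover this
subinterval. So there is a rational $\gamma>0$ for which $\sum2^{-N_k}$ still
diverges over the indices with
\begin{equation}\label{eq:gamma}
 2\gamma2^k\le E_k\le3\gamma2^k .
\end{equation}
Choose a rational $\eta\in(0,1)$ so small that
\begin{equation}\label{eq:eta}
 \frac{1+\eta}{2+2\gamma-\eta}<\frac1{2+\frac32\gamma+\eta}
 \qquad\text{and}\qquad
 \frac{1+\eta}{2+\gamma-\eta}<\frac{1-\eta}{2+\eta}.
\end{equation}
Choose an integer $\ell\ge2$ such that $\sigma=1/(2^\ell-1)$ satisfies
$(1+3\gamma)\sigma<\eta$. Finally, let $\CP$ be the set of block indices in one
residue class modulo $\ell$, and let $\CF$ be the set of remaining indices in
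$\CP$ that satisfy \eqref{eq:gamma}. We choose the class so that
\begin{equation}\label{eq:div}
 \sum_{k\in\CF}2^{-N_k}=\infty .
\end{equation}
Consider either of the sources $\alpha[\CP,\CF]$ and $\alpha[\CF,\CF]$, and let
$k\in\CP$ be large. By the choice of $\ell$, the sets $P_j$ and $F_j$ with $j<k$
contribute at most $\eta2^k$ in all to each of $\bar U$, $B_{|w|}-G$, $Z$, and
$\bar Z$. We use this in the estimates below.

\medskip\noindent\emph{Failure of \eqref{eq:lower}.}
Let $\alpha=\alpha[\CP,\CF]$. For $k\in\CP$, the value of $\bar U$ at length
$n_{k+1}$ is $V_k=(\sigma+o(1))2^k$. From the end of $P_{k-\ell}$ through the end
of $P_k$, we have
\[
 \bar U\ge V_k,\qquad G\le2^{k+1}+O(1),\qquad
 \bar Z\le(\tfrac32\gamma+\eta)2^k .
\]
These ranges cover all large lengths, so
\begin{equation}\label{eq:rbarlow}
 \liminf\bar r\ge\frac{\sigma}{2+\frac32\gamma+\eta}.
\end{equation}

For $k\in\CF$, let $L_k$ be the event that $U\le(1+\eta)V_k$ at length $n_{k+1}$.
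By Markov's inequality, $L_k$ has probability at least $\eta/(1+\eta)$. The
weighted averages
\[
 \sum_{k\in\CF,\,k\le m}2^{-N_k}\mathbf 1_{L_k}\Big/
 \sum_{k\in\CF,\,k\le m}2^{-N_k}
\]
lie in $[0,1]$ and have means at least $\eta/(1+\eta)$. By the reverse Fatou
lemma, their upper limit is positive with positive probability. By
\eqref{eq:div}, it follows that $\sum_{k\in\CF}2^{-N_k}\mathbf 1_{L_k}=\infty$
with positive probability.

The events $L_k$ depend only on the free letters. Given those letters, the events
``$z_n$ is emitted at every $n\in F_k$'' are independent and have probabilities
$2^{-N_k}$. By the second Borel-Cantelli lemma, with positive probability there
are infinitely many $k\in\CF$ for which this event and $L_k$ both occur. Some
$\alpha$-random $R$ has this property. For these $k$, at length $n_{k+1}$,
\[
 U\le(1+\eta)V_k,\qquad G+Z\ge(2-\eta+2\gamma)2^k-O(1).
\]
Hence $\liminf r\le\sigma(1+\eta)/(2+2\gamma-\eta)$ along $R$. By \eqref{eq:eta}
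and \eqref{eq:rbarlow}, this is less than $\liminf\bar r$. So \eqref{eq:lower}
fails, by Lemma~\ref{le:ratio}.

\medskip\noindent\emph{Failure of \eqref{eq:upper}.}
Let $U_k$ be the total cost of the letters in $P_k$, and let $p_k$ be the
$\beta$-probability that $U_k\ge(1-\eta)2^k$.

Suppose first that $\liminf_kp_k>0$, and let $\alpha=\alpha[\CF,\CF]$. If $k<k'$
are large, successive elements of $\CF$ and $n_{k+1}\le|w|\le n_{k'+1}$, then
\[
 \bar U\le(1+\eta)2^k+O(1),\qquad G+\bar Z\ge(2-\eta+\gamma)2^k-O(1).
\]
Thus $\limsup\bar r\le(1+\eta)/(2+\gamma-\eta)$. For $k\in\CF$, the events
``$a_n$ is emitted at every $n\in F_k$, and $U_k\ge(1-\eta)2^k$'' are independent
and have probabilities $2^{-N_k}p_k$. By \eqref{eq:div}, infinitely many of them
occur almost surely, and hence for some $\alpha$-random $R$. At the end of $P_k$
for such a $k$,
\[
 U\ge(1-\eta)2^k,\qquad G+Z\le(2+\eta)2^k+O(1).
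\]
So $\limsup r\ge(1-\eta)/(2+\eta)>\limsup\bar r$, by \eqref{eq:eta}.

Suppose instead that $\liminf_kp_k=0$. The numbers $p_k$ are uniformly upper
semicomputable. We can therefore compute indices $k_1<k_2<\cdots$ with
$k_{j+1}>k_j+j$ and $p_{k_j}<2^{-j}$. Let
$\alpha=\alpha[\{k_1,k_2,\ldots\},\emptyset]$. At the ends of the intervals
$P_{k_j}$, the ratio $\bar r$ tends to $1/2$. By the first Borel-Cantelli lemma,
some $\alpha$-random $R$ has $U_{k_j}<(1-\eta)2^{k_j}$ for all large $j$. Along
this $R$, for $n_{k_j+1}\le|w|\le n_{k_{j+1}+1}$,
\[
 U\le(1-\eta+o(1))2^{k_j},\qquad G\ge(2-o(1))2^{k_j}.
\]
So $\limsup r\le(1-\eta)/2<\limsup\bar r$.

In either case \eqref{eq:upper} fails, by Lemma~\ref{le:ratio}.
\end{proof}

We can now state and prove the second main theorem.

\begin{theorem}[exact criterion for product measures]\label{th:converse}
For a computable, positive, nonatomic product measure $\beta$, the following
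conditions are equivalent.
\begin{enumerate}
\item $\beta$ is tame.
\item Both \eqref{eq:lower} and \eqref{eq:upper} hold for every computable measure
$\alpha$ and every $\alpha$-random $R$.
\item \eqref{eq:lower} holds for every computable, positive product measure
$\alpha$ and every $\alpha$-random $R$.
\item \eqref{eq:upper} holds for every computable, positive product measure
$\alpha$ and every $\alpha$-random $R$.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition 1 implies condition 2 by Theorem~\ref{th:main}, and condition 2 implies
conditions 3 and 4. Suppose that $\beta$ is not tame. By Lemmas~\ref{le:huge} and
\ref{le:moderate}, each identity fails for some computable product measure
$\alpha$ and some $\alpha$-random $R$. It remains to make $\alpha$ positive.

Let $\tau_n=2^{-n-2}/e_n$. Obtain $\alpha'$ by mixing each $\alpha_n$ with the
uniform distribution on $\Sigma$, the latter with weight $\tau_n$. Then
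$\alpha'\ge\prod_n(1-\tau_n)\,\alpha$, so $R$ is $\alpha'$-random. At position $n$
the entropy changes by $O(\tau_n\log(1/\tau_n))$, and the expected cost changes by
at most $\tau_nM_n$. Both bounds are summable, while
$\C(w)\ge B_{|w|}-2\to\infty$. Hence the right-hand sides of \eqref{eq:lower} and
\eqref{eq:upper} are the same for $\alpha'$ as for $\alpha$.
\end{proof}

\subsection{Examples}

For a positive, nonatomic product measure, let $B_n^*$ be the least cost of a
string of length $n$. Then $N(t,\epsilon)$ is the least number of positions $n$
with $B_n^*<t$ whose values $M_n$ total more than $\epsilon t$. The Cauchy-Schwarz
inequality gives
\[
 \frac1{N(2^k,\epsilon)}\le\epsilon^{-2}4^{-k}\sum_{n:\,B_n^*<2^k}M_n^2 .
\]
Summing over $k$ shows that the condition $\sum_{n\ge1}(M_n/B_n^*)^2<\infty$
implies $\sum_k1/N(2^k,\epsilon)<\infty$, as stated in the introduction. In the
following examples, $\Sigma=\{0,1\}$ and $c>0$ is rational.

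\begin{example}
Let $\beta_n(1)=(\log\log\log n)^c/n$ for large $n$, and let $\beta_n$ be uniform
otherwise. Then $M_n\sim\log n$ and $B_n^*\sim(\log n)(\log\log\log n)^c$. The
last positions with $B_n^*<t$ thus have $M_n\sim t/(\log\log t)^c$, and
$N(2^k,\epsilon)\sim\epsilon(\log k)^c$. So $\beta$ is tame if and only if $c>1$.
For these values of $c$ the series $\sum_k1/N(2^k,\epsilon)$ diverges.
\end{example}

\begin{example}
Let $\beta_n$ be uniform for even $n$. For odd $n$, let
$\log(1/\beta_n(1))=1+cn/\log\log(n+4)$. Then $\I_\beta(w)\ge|w|/2$, so
$M(w)=O(\I_\beta(w)/\log\log\I_\beta(w))$ along every sequence. Since
$B_n^*\le n$, the odd positions in $[2^{k-1},2^k)$ show that
$N(2^k,\epsilon)\le3\epsilon c^{-1}\log k+1$ for large $k$. Thus $\beta$ is not
tame, however small $c$ is. By Theorem~\ref{th:converse}, the $o$ in
\eqref{eq:loglog} cannot be replaced by $O$.
\end{example}

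\begin{example}
Let $\beta_n$ be uniform except at large powers of $2$, where
$\log(1/\beta_n(1))=n/\log\log\log n$. The exceptional positions with $B_n^*<t$
contribute $o(t)$ in total, so $N(t,\epsilon)\ge\epsilon t/2$ for large $t$. This
measure is tame, although it violates \eqref{eq:loglog} along $000\cdots$.
\end{example}

\begin{example}
Let $\beta(\cdot|v)$ be uniform, except that $\beta(0|0^n1)=2^{-2^n}$ for each
$n$. Then $N(2^k,\epsilon)=1$ for large $k$, so $\beta$ is not tame. But each
sequence has at most one exceptional prefix, so \eqref{eq:loglog} holds along
every sequence, and Theorem~\ref{th:main} applies to every computable source. The
assumption that $\beta$ is a product measure therefore cannot simply be deleted
from Theorem~\ref{th:converse}.
\end{example}

\section{Divergence formula for sequences of maximal dimension}\label{se:5}

When the costs are bounded, $N(t,\epsilon)$ grows linearly in $t$.
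Lemma~\ref{le:acc} then tolerates a sublinear deficiency of randomness.

\begin{lemma}\label{le:stable}
Let $\alpha$ and $\beta$ be computable measures with $\beta$ strongly positive. If
$\K(w)\ge\I_\alpha(w)-o(|w|)$ as $w\to S$, then \eqref{eq:lower} and
\eqref{eq:upper} hold with $R=S$.
\end{lemma}

\begin{proof}
The hypothesis implies that $\alpha(w)>0$ for all $w\sqsubseteq S$. Let
$M^*=\sup_vM(v)$. Every cost lies in $[2^{-M^*},M^*]$, so $\I_\beta(w)$ and
$\C(w)$ are both $\Theta(|w|)$.

Fix a rational $\epsilon\in(0,1)$, and define $Q$ by \eqref{eq:Q} using the set
$W$ in \eqref{eq:W}. Theorem~\ref{th:K} and the hypothesis give
$Q(w)\le2^{o(|w|)}\alpha(w)$ as $w\to S$. Given $w\sqsubseteq S$, choose $k$ with
$2^{k-1}\le\max\{\I_\beta(w),\C(w)\}<2^k$, and let
$m=\lfloor\epsilon2^k/M^*\rfloor$. Then $m<N_S(2^k,\epsilon)$ and $m=\Theta(|w|)$.
For long $w$ we therefore have $(k,m)\in W$ and
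\[
 Q_{k,m}(w)\le2^{\delta m/2+o(m)}\alpha(w)\le2^{\delta m}\alpha(w).
\]
Applying Lemma~\ref{le:acc} for every $\epsilon$ yields
\[
 \I_\alpha(w)=\CH_\alpha(w)+o(|w|),\qquad \I_\beta(w)=\C(w)+o(|w|).
\]
Part 2 of Theorem~\ref{th:K}, applied to $\alpha$, together with the hypothesis
gives $\K(w)=\I_\alpha(w)+o(|w|)$. Part 1 of that theorem now gives both
identities.
\end{proof}

\begin{theorem}[sequences that obey the divergence formula]\label{th:sequences}
Let $\alpha$ be a computable, strongly positive measure, and let
$S\in\Sigma^\infty$. The following conditions are equivalent.
\begin{enumerate}
\item $\dim^\alpha(S)=1$.
\item \eqref{eq:lower} and \eqref{eq:upper} hold with $R=S$ for every computable,
strongly positive measure $\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\I_\alpha(w)=\Theta(|w|)$, condition 1 and Theorem~\ref{th:K} give
$\K(w)\ge\I_\alpha(w)-o(|w|)$ as $w\to S$. Lemma~\ref{le:stable} then gives
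condition 2. Conversely, $\D_{\alpha,\alpha}=0$, so \eqref{eq:lower} with
$\beta=\alpha$ is condition 1.
\end{proof}

In particular, for a computable, positive distribution $\alpha$ on $\Sigma$, the
sequences that satisfy \eqref{eq:lutz} for every computable, positive distribution
$\beta$ on $\Sigma$ are exactly those of $\alpha$-dimension $1$.

\end{document}
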